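# VARIANTS OF NEWTON'S METHOD USING QUADRATURE FORMULAS: GLOBAL CONVERGENCE FOR CONVEX SEMILINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noor and Waseem proved that the variants of Newton's method built on the closed and open Simpson formulas converge cubically when started close enough to a regular solution. We remove the restriction on the starting point for systems $AX+\Phi(X)=0$, where $A$ is a nonsingular M-matrix and $\Phi$ is diagonal, convex and nondecreasing. For these systems both methods converge from every starting point, without damping. The same is true for every quadrature formula on $[0,1]$ that has positive weights and is exact for linear functions. One explicit error bound covers all these formulas in every dimension. The convergence is cubic if the components of $\Phi$ have Lipschitz second derivatives near the solution. Exact examples show that the theorem extends neither to all convex systems with M-matrix Jacobians nor to all formulas with a negative weight.

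AMS Mathematics Subject Classification: 65H10, 65D32, 65N22.

Key words and phrases: Nonlinear systems, quadrature formulas, global convergence, cubic convergence, M-matrices, maximum principle.

## 1. Introduction

We are concerned with computing a solution $\alpha$ of the system

$$F(X)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

A familiar way to accelerate Newton's method is to replace the Jacobian by a quadrature average of Jacobians along the Newton step. Weerakoon and Fernando [14] did this for one equation with the trapezoidal formula, and Frontini and Sormani [6] obtained third-order methods for systems from general quadrature formulas. Cordero and Torregrosa [4] studied the methods given by the closed and open Simpson formulas. Noor and Waseem [10] proved that these two methods converge cubically near any solution at which a smooth $F$ has a nonsingular Jacobian. Later work on methods of this kind has weakened the smoothness assumptions and supplied local and semilocal criteria [7,9]. All these results need a good starting point.

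For Newton's method there is also a global theory, which goes back to Baluev [2]. Suppose that $F\in C^1$ has convex components, that $F'(X)^{-1}$ exists and is nonnegative everywhere, and that (1) has a solution. Then Newton's method converges from every starting point [11, Section 13.3]; see [12] for related results. A principal application is the semilinear system

$$F(X)=AX+\Phi(X),\qquad \Phi(X)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^t, \tag{2}$$

where $A$ is a nonsingular M-matrix and each $\varphi_i$ is convex and nondecreasing. Such systems arise from elliptic equations like $-\Delta u+e^u=f$.

The nonlocal results known to us for higher-order methods are of other types. They give monotone convergence from specially chosen starting points [1,8], treat a single equation [13], or use a regularized method [3]. The classical monotonicity argument does not apply to the methods of [4,10], whose iterates can jump across the solution (Remark 3.1).

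In this paper we prove that both methods of [4,10] converge from every starting point for every system (2) of this type. The theorem also covers every formula on $[0,1]$ with positive weights that is exact for linear functions, for example the Gauss and Lobatto formulas of all orders. In a weighted maximum norm,

$$\|X_k-\alpha\|\le \frac{2\|F(X_0)\|}{\delta}\,q^k .$$

Here $\delta$ measures the diagonal dominance of $A$, and $q<1$ is explicit and the same for all the formulas. This bound needs no differentiability. If the $\varphi_i''$ are Lipschitz near the solution, the convergence is cubic. Thus, for the class (2), the conclusion of [10] holds with no condition on the starting point. For an arbitrary $F$ the local theorem is not superseded.

Section 2 describes the methods, and Section 3 contains the proofs. Section 4 gives an application and two examples that mark the limits of the theorem.

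## 2. Iterative methods

Let

$$Q[g]=\sum_{j=1}^m w_jg(t_j),\qquad 0\le t_1<\dots<t_m\le1,\qquad \sum_{j=1}^m w_j=1,\qquad \sum_{j=1}^m w_jt_j=\frac12, \tag{3}$$

be a quadrature formula for $\int_0^1g(t)\,dt$. For smooth $F$ we have

$$0=F(X_k)+\int_0^1F'(X_k+t(\alpha-X_k))\,dt\;(\alpha-X_k).$$

Replacing the integral by $Q$, and the unknown $\alpha$ in the integrand by the Newton iterate, gives the following method.

**Algorithm 2.1** [6]. Given $X_0$, compute for $k=0,1,2,\dots$

$$Y_{k+1}=X_k-F'(X_k)^{-1}F(X_k),$$

$$X_{k+1}=X_k-J_k^{-1}F(X_k),\qquad J_k=\sum_{j=1}^m w_jF'\big(X_k+t_j(Y_{k+1}-X_k)\big).$$

The two methods analyzed in [10] are special cases.

**Algorithm 2.2** [4]. This is Algorithm 2.1 with the closed formula

$$Q[g]=\tfrac16\left[g(0)+4g(\tfrac12)+g(1)\right]. \tag{4}$$

**Algorithm 2.3** [4]. This is Algorithm 2.1 with the open formula

$$Q[g]=\tfrac13\left[2g(\tfrac14)-g(\tfrac12)+2g(\tfrac34)\right]. \tag{5}$$

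We call a formula (3) *admissible* if all its weights are positive, or if it is the formula (5).

Inequalities between vectors are understood componentwise. Our hypotheses on (2) are as follows.

**(H1)** $a_{ij}\le0$ for $i\ne j$, and $Av\ge\delta v$ for some $\delta>0$ and some vector $v$ with $0<v_i\le1$.

**(H2)** Each $\varphi_i:\mathbb R\to\mathbb R$ is convex and nondecreasing.

Condition (H1) says that $A$ is a nonsingular M-matrix. A right-hand side can be absorbed into $\Phi$. Where $\varphi_i$ is not differentiable, $\varphi_i'$ denotes a subgradient, fixed once and for all, and we put $F'(X)=A+\operatorname{diag}(\varphi_i'(x_i))$. In every case $\varphi_i'$ is nonnegative and nondecreasing, and $\varphi_i$ is an indefinite integral of it. We use the norm

$$\|U\|=\max_i |u_i|/v_i .$$

Under (H1) and (H2) the system has exactly one solution $\alpha$. Indeed, $u\mapsto a_{ii}u+\varphi_i(u)$ has an inverse on $\mathbb R$ with Lipschitz constant $1/a_{ii}$. Solving the $i$th equation for $x_i$ therefore turns (1) into a fixed point problem with contraction constant $\max_i(1-\delta/a_{ii})<1$.

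## 3. Convergence analysis

We need three lemmas. The first concerns the cumulative weight

$$W(t)=\sum_{t_j\le t}w_j,\qquad 0\le t\le1 .$$

For (5), $W$ takes the values $0,\frac23,\frac13,1$ on the four successive quarters of $[0,1]$. Hence $0\le W\le1$ for every admissible formula.

**Lemma 1.** *For every admissible formula there are $\beta\in[1,2]$ and $\lambda\in[0,\beta]$ such that, with $\theta=1/(1+\beta)$ and for all $t\in[0,1]$,*

$$W(t)\le t+\theta, \tag{6}$$

$$(1+\lambda)t-\lambda\le(1+\beta-\lambda)W(t). \tag{7}$$

*Proof.* For (5) take $\beta=\frac75$ and $\lambda=\frac13$. Then $\theta=\frac5{12}=\max_t(W(t)-t)$. Inequality (7) reads $\frac13(4t-1)\le\frac{31}{15}W(t)$, which holds on each quarter of $[0,1]$.

Now let the weights be positive. Then $W$ is nondecreasing and $\int_0^1W=\frac12$. Let $\theta_*$ be the maximum of $W(t)-t$, attained at $t=s$.

If $\theta_*\le\frac13$, take $\beta=2$ and $\lambda=1$. Then (6) holds. Inequality (7) reads $W(t)\ge t-\frac12$, and follows from $\frac12=\int_0^1W\le W(t)+1-t$.

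If $\theta_*>\frac13$, take

$$\theta=\theta_*,\qquad \beta=\frac{1-\theta}{\theta}<2,\qquad \lambda=\frac{s}{1-s}.$$

Again (6) holds. Since $s+\theta=W(s)\le1$, we have $\lambda\le\beta$. If $\theta>\frac12$, then $s<\frac12$ and

$$\tfrac12=\int_0^1W\ge(1-s)(s+\theta)>(1-s)(s+\tfrac12)\ge\tfrac12,$$

which is impossible. So $\beta\ge1$.

The left side of (7) equals $(t-s)/(1-s)$. It is negative for $t<s$ and at most $1$ for $t\ge s$. For $t\ge s$ the right side is at least

$$\Big(\frac1\theta-\lambda\Big)(s+\theta)=1+s\Big(\frac1\theta-\frac{s+\theta}{1-s}\Big)\ge1,$$

because $s+\theta\le1$ and $1-s\ge\theta$. □

From now on the formula is admissible and $\beta,\lambda,\theta$ are as in Lemma 1. For a convex nondecreasing function $\varphi$, put

$$D(x,y)=\sum_{j=1}^m w_j\varphi'(x+t_j(y-x)),$$

$$T(x,y)=\varphi(x)+\varphi'(x)(y-x),\qquad P(x,y,z)=\varphi(x)+D(x,y)(z-x).$$

Summation by parts gives $Q[g]=g(t_m)-\sum_{j<m}W(t_j)\big(g(t_{j+1})-g(t_j)\big)$. Since $0\le W\le1$ and $\varphi'$ is monotone,

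$$D(x,y)\ \text{ lies between }\ \varphi'(x)\ \text{ and }\ \varphi'(y). \tag{8}$$

Part (ii) of the next lemma is the key estimate. It will be used to compare two different steps of the iteration.

**Lemma 2.** *Let $\varphi$ be convex and nondecreasing with $\varphi(0)=0$, and let $a\le c\le b$.*

(i) *We have $P(a,b,c)\ge\varphi\big((1-\theta)c+\theta a\big)$.*

(ii) *Suppose also that $\rho>0$, $a\ge-\rho$, $-\rho\le x\le\rho/\beta$ and $0\le y\le c\le\rho/\beta$. Put $z=\lambda(c-y)-\rho$. Then*

$$P(x,y,z)+\lambda T(x,y)\le\lambda P(a,b,c). \tag{9}$$

*Proof.* Since $\varphi(u)=\int_0^u\varphi'$, both inequalities are linear in $\varphi'$. They involve only finitely many values of $\varphi'$ and integrals of $\varphi'$ over bounded intervals. Write

$$\varphi'=\int_0^\infty \mathbf 1_{\{\varphi'>\tau\}}\,d\tau .$$

It then suffices to treat the case in which $\varphi'$ is the indicator function of $(\kappa,\infty)$ or of $[\kappa,\infty)$, with $\kappa$ finite. Moving $\kappa$ slightly to the right, respectively to the left, preserves the finitely many values and changes the integrals arbitrarily little. So we may assume that $\kappa$ differs from $a,b,c,x,y$ and from all the quadrature points.

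Thus $\varphi(u)=(u-\kappa)_+-\kappa_-$, where $u_+=\max(u,0)$ and $\kappa_-=\max(-\kappa,0)$. Let $\widehat P$ and $\widehat T$ be the expressions $P$ and $T$ formed with $(u-\kappa)_+$, and put $S=\widehat P(a,b,c)$. Clearly $S\ge0$.

(i) We must show that

$$S\ge c-\kappa-\theta(c-a). \tag{10}$$

This is trivial if $\kappa>c$. If $\kappa<a$, then $S=c-\kappa$. If $a<\kappa<c$, then

$$S=(1-W(t'))(c-a),\qquad t'=\frac{\kappa-a}{b-a}\le\frac{\kappa-a}{c-a}, \tag{11}$$

and (10) follows from (6).

(ii) Put $E=\widehat P(x,y,z)+\lambda\widehat T(x,y)$. We must show that $E\le\lambda S+\kappa_-$. Since $\lambda\theta(c-a)\le\beta\theta(\rho/\beta+\rho)=\rho$, inequality (10) gives

$$E_0:=\lambda(c-\kappa)-(\kappa+\rho)\le\lambda S+\kappa_- .$$

It is therefore enough to have $E\le0$ or $E\le E_0$. There are four cases.

*Case 1: $x,y<\kappa$.* Then $E=0$.

*Case 2: $x,y>\kappa$.* Then $E=z-\kappa+\lambda(y-\kappa)=E_0$.

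*Case 3: $y<\kappa<x$.* Put $t=(x-\kappa)/(x-y)$. Then $D(x,y)=W(t)$, and (7) gives

$$\begin{aligned}E&=(x-y)\big((1+\lambda)t-\lambda\big)+W(t)(z-x)\\ &\le W(t)\big[(1+\beta-\lambda)(x-y)+z-x\big]\\ &=W(t)\big[(\beta-\lambda)x+\lambda c-\rho-(1+\beta)y\big]\le0 .\end{aligned}$$

*Case 4: $x<\kappa<y$.* Put $t=(\kappa-x)/(y-x)$. Then $E=(1-W(t))(z-x)$, so we may assume $z>x$. Since $-\rho<\kappa<c$, we can define

$$\sigma=\frac{\kappa+\rho}{c+\rho}\in(0,1),\qquad \mu=\frac{\sigma}{1-\sigma}=\frac{\kappa+\rho}{c-\kappa}.$$

Suppose first that $t\le\sigma$. Then $\kappa-x\le\mu(y-\kappa)$, which is the same as $x+\rho\ge\mu(c-y)$. Hence $0<z-x\le(\lambda-\mu)(c-y)$. In particular $\lambda>\mu$, and

$$E\le z-x\le(\lambda-\mu)(c-\kappa)=E_0 .$$

Suppose now that $t>\sigma$. Since $x\ge-\rho$, we have $E\le\lambda(1-W(t))(c-y)$. If $a>\kappa$, then $S=c-\kappa\ge c-y$, and so $E\le\lambda S$. If $a<\kappa$, then (11) applies, with $t'\le\sigma<t$ and $c-a\ge c-y$. Thus $E\le\lambda S$ whenever $W(t')\le W(t)$. This finishes the proof for positive weights.

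For the formula (5) one possibility remains, namely $\frac14<t'<\frac12<t<\frac34$. Here $\lambda=\frac13$, $1-W(t')=\frac13$ and $1-W(t)=\frac23$. From $t'>\frac14$ and (11) we get $c-a\ge\frac43(c-\kappa)$, so

$$\lambda S\ge\tfrac4{27}(c-\kappa).$$

From $t<\frac34$ we get $y\ge\kappa+\frac13(\kappa-x)$, so

$$z-x=\tfrac13(c-y)-(x+\rho)\le\tfrac13(c-\kappa)-\tfrac19(\kappa-x)-(x+\rho)\le\tfrac13(c-\kappa)-\tfrac19(\kappa+\rho).$$

Since $E=\frac23(z-x)$ and $c\le\rho$, we conclude that

$$E-\lambda S\le\tfrac2{27}(c-\rho-2\kappa)\le-\tfrac4{27}\kappa\le\kappa_- . \qquad\square$$

We next normalize the system. Let $V=\operatorname{diag}(v_i)$. Algorithm 2.1 commutes with the passage from $F(X)$ to $V^{-1}F(\alpha+VX)$. The new system has the form (2), with matrix $V^{-1}AV$ and functions $\big(\varphi_i(\alpha_i+v_iu)-\varphi_i(\alpha_i)\big)/v_i$, whose derivatives are $\varphi_i'(\alpha_i+v_iu)$. In the proofs we may therefore assume

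$$\alpha=0,\qquad v=(1,\dots,1)^t,\qquad \varphi_i(0)=0. \tag{12}$$

We write $x_{k,i},y_{k,i}$ for the components of $X_k,Y_k$, and $D_i,T_i,P_i$ for the expressions formed with $\varphi_i$. We also put

$$\gamma=\max\Big\{1,\ \delta^{-1}\max_i\varphi_i'(\alpha_i)\Big\}.$$

**Lemma 3.** *Assume* (H1), (H2) *and* (12).

(i) *If $u_i=\max_ju_j>0$, then $(AU)_i\ge\delta u_i$. For every diagonal matrix $B\ge0$, the matrix $A+B$ has a nonnegative inverse of norm at most $1/\delta$.*

(ii) *Algorithm 2.1 is well defined for every $X_0$. For $k\ge1$,*

$$(AY_k)_i=-T_i(x_{k-1,i},y_{k,i}),\qquad (AX_k)_i=-P_i(x_{k-1,i},y_{k,i},x_{k,i}), \tag{13}$$

$$Y_k\ge0,\qquad Y_k\ge X_k,\qquad \|Y_k\|\le\gamma\|X_{k-1}\|. \tag{14}$$

*Proof.* (i) This is the usual discrete maximum principle. We have

$$(AU)_i=u_i\sum_ja_{ij}+\sum_{j\ne i}a_{ij}(u_j-u_i)\ge\delta u_i .$$

The same bound holds for $A+B$. Applying it to $U$ and to $-U$ gives the second assertion.

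(ii) By (8), both matrices inverted in the algorithm have the form $A+B$ with $B\ge0$ diagonal. So the iterates exist, and (13) restates their definition.

Write $x=x_{k-1,i}$ and $y=y_{k,i}$, and let $B_0$ and $B_1$ be the diagonal matrices with entries $\varphi_i'(x)$ and $D_i(x,y)$. By (13), convexity and (8),

$$\big((A+B_0)Y_k\big)_i=\varphi_i'(x)x-\varphi_i(x)\ge0, \tag{15}$$

$$\big((A+B_1)(Y_k-X_k)\big)_i=\big(D_i(x,y)-\varphi_i'(x)\big)(y-x)\ge0 .$$

This gives the first two inequalities in (14). At an index where $Y_k$ has a positive maximum, (15) yields $(\delta+\varphi_i'(x))y\le\varphi_i'(x)x-\varphi_i(x)$. If $x\ge0$, this implies $y\le x$. If $x<0$, it implies $\delta y\le-\varphi_i(x)\le\varphi_i'(0)|x|$. □

For comparison, we recall the local result.

**Theorem 3.1** [10, Theorem 3.2]. *If $F$ is sufficiently smooth near a solution $\alpha$ and $F'(\alpha)$ is nonsingular, then Algorithms 2.2 and 2.3 converge cubically to $\alpha$ for all $X_0$ close enough to $\alpha$.*

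**Remark 3.1.** For a system (2) satisfying (H1) and (H2), Newton's method preserves the inequality $F(X_k)\ge0$, and its global convergence rests on this fact. The quadrature variants do not preserve it. Take $F(x)=x+(x-\kappa)_+$ and $x_0=1$, so that $\alpha=0$. Algorithm 2.2 gives $x_1=-\frac1{14}$ for $\kappa=\frac34$, and Algorithm 2.3 gives $x_1=-\frac1{10}$ for $\kappa=\frac9{10}$.

We shall instead apply the maximum principle to a combination of iterates from two steps, which may be far apart. This is similar in spirit to the doubling of variables in comparison proofs for differential equations [5].

We can now state the main result.

**Theorem 3.2.** *Let $F$ have the form* (2) *and satisfy* (H1) *and* (H2), *and let the quadrature formula be admissible. For any $X_0\in\mathbb R^n$ put*

$$r=\frac{\|F(X_0)\|}{\delta},\qquad \Lambda=\max_i\varphi_i'(\alpha_i+2\gamma rv_i),\qquad q=\frac{2\Lambda}{\delta+2\Lambda}<1 .$$

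*Then Algorithm 2.1 is well defined, and*

$$\|X_k-\alpha\|\le2r\,q^k,\qquad k=0,1,2,\dots \tag{16}$$

*In particular, Algorithms 2.2 and 2.3 converge to $\alpha$ from every starting point.*

*Proof.* Assume (12) and fix an integer $K\ge1$. For $0\le l\le K$, let $G_l$ be the largest of the following numbers, where $1\le i\le n$:

- (a) $\beta x_{j,i}$, with $l\le j\le K$;
- (b) $-x_{j,i}$, with $l\le j\le K$;
- (c) $-x_{k,i}+\lambda(x_{j,i}-y_{k,i})$, with $l\le j<k\le K$.

Then $G_0\ge G_1\ge\dots\ge G_K\ge0$. For $l\le j\le K$, all components of $X_j$ lie in $[-G_l,G_l/\beta]$, so $\|X_j\|\le G_l$.

Let $\Lambda_K$ be the largest of the numbers $\varphi_i'(0)$, $\varphi_i'(x_{k,i})$ and $\varphi_i'(y_{k,i})$ with $k\le K$. By (8), every value of $D_i$ used in the first $K$ steps lies in $[0,\Lambda_K]$.

*Step 1. We prove that*

$$\delta G_l\le2\Lambda_K(G_{l-1}-G_l),\qquad 1\le l\le K. \tag{17}$$

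Put $G=G_l$, $\rho=G_{l-1}$ and $\varepsilon=\rho-G$. We may assume $G>0$. In each case below, $i$ is an index at which $G$ is attained, and we omit it from $\varphi_i,T_i,P_i$.

*Suppose that $G=\beta x_{j,i}$ is of type* (a). Put $x=x_{j-1,i}$, $y=y_{j,i}$ and $z=x_{j,i}$, so that $0<z\le y$. The vector $X_j$ has its maximum at $i$, and Lemma 3 gives $\delta G\le-\beta P(x,y,z)$.

If $x\le z$, then Lemma 2(i) yields

$$P(x,y,z)\ge\varphi\big((1-\theta)z-\theta\rho\big)=\varphi(-\theta\varepsilon)\ge-\theta\Lambda_K\varepsilon .$$

If $x>z$, then $\varphi(x)\ge0$ and $P(x,y,z)\ge-\Lambda_K(x-z)\ge-\Lambda_K\varepsilon/\beta$. In both cases $\delta G\le\Lambda_K\varepsilon$.

*Suppose that $G=-x_{j,i}$ is of type* (b). Put $x=x_{j-1,i}$ and $y=y_{j,i}\ge0$. Lemma 3, applied to $-X_j$, gives

$$\delta G\le P(x,y,-G)\le P(x,y,-\rho)+\Lambda_K\varepsilon .$$

If $x\le y$, then (8), the inequality $x\ge-\rho$ and convexity give

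$$P(x,y,-\rho)\le T(x,-\rho)\le\varphi(-\rho)\le0 .$$

If $x>y$, we apply Lemma 2(ii) with $a=b=c=y$ and obtain

$$P(x,y,-\rho)\le\lambda\big(\varphi(y)-T(x,y)\big)\le\Lambda_K\lambda(x-y).$$

The number $G+\lambda(x-y)$ is of type (c) for the pair $(j-1,j)$, so it is at most $\rho$. Hence $\lambda(x-y)\le\varepsilon$. In both cases $\delta G\le2\Lambda_K\varepsilon$.

*Suppose that $G$ is of type* (c) *for the pair $(j,k)$, and is not attained in type* (b). Put

$$x=x_{k-1,i},\quad y=y_{k,i},\qquad a=x_{j-1,i},\quad b=y_{j,i},\quad c=x_{j,i}.$$

Since $G>-x_{k,i}$, we have $c>y$. Moreover $y\ge0$, $c\le b$, and $x,a,c\in[-\rho,\rho/\beta]$. With $z=\lambda(c-y)-\rho$ we have $x_{k,i}=z+\varepsilon$. The vector $-X_k+\lambda(X_j-Y_k)$ attains its maximum $G$ at $i$. By Lemma 3,

$$\delta G\le P(x,y,z)+\lambda T(x,y)-\lambda P(a,b,c)+\Lambda_K\varepsilon . \tag{18}$$

If $a\le c$, then (9) gives $\delta G\le\Lambda_K\varepsilon$.

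If $a>c$, the number $G+\lambda(a-c)$ is of type (c) for the pair $(j-1,k)$, so $\lambda(a-c)\le\varepsilon$. Hence

$$\lambda P(a,b,c)\ge\lambda\varphi(c)-\Lambda_K\varepsilon=\lambda P(c,c,c)-\Lambda_K\varepsilon .$$

We insert this in (18) and use (9) for the triple $(c,c,c)$. The result is $\delta G\le2\Lambda_K\varepsilon$. This proves (17).

*Step 2. We prove that $G_0\le2r$.*

We may assume $G_0>0$. By (17), $G_1<G_0$, so $G_0$ is attained with $j=0$.

We can write $F(X_0)=(A+B)X_0$ with a diagonal matrix $B\ge0$, so $\|X_0\|\le r$ by Lemma 3(i). If $G_0$ is of type (a) or (b), it follows that $G_0\le\beta r\le2r$.

Otherwise $G_0=-x_{k,i}+\lambda(c-y)$, where $k\ge1$, $c=x_{0,i}$ and $y=y_{k,i}$. Since $-x_{k,i}\le G_1<G_0$, we have $c>y$. Put $x=x_{k-1,i}$. Apply Lemma 3 to $-X_k+\lambda(X_0-Y_k)$, and use $(AX_0)_i=F_i(X_0)-\varphi(c)$. This gives

$$\delta G_0\le\big[P(x,y,x_{k,i})+\lambda T(x,y)-\lambda P(c,c,c)\big]+\lambda F_i(X_0).$$

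The bracket is nonpositive by (9) with $\rho=G_0$. Thus $G_0\le\lambda r\le2r$.

*Step 3. Conclusion.*

By Step 2 and (14), $\|X_k\|\le2r$ and $\|Y_k\|\le2\gamma r$ for $k\le K$. Therefore $\Lambda_K\le\Lambda$, and (17) gives $G_l\le qG_{l-1}$. Consequently

$$\|X_K\|\le G_K\le q^KG_0\le2rq^K .$$

Since $K\ge1$ was arbitrary and $\|X_0\|\le r$, the estimate (16) follows. □

With some smoothness, the convergence from every starting point is cubic.

**Theorem 3.3.** *In addition to the hypotheses of Theorem 3.2, suppose that each $\varphi_i$ is twice differentiable on an open interval $I_i$ containing $\alpha_i$. Suppose also that $|\varphi_i''|\le L$ on $I_i$ and that $\varphi_i''$ has Lipschitz constant $M$ there. Then, for every $X_0$ and all sufficiently large $k$,*

$$\|X_{k+1}-\alpha\|\le C\|X_k-\alpha\|^3,\qquad C=\frac{L^2}{\delta^2}+\frac{2M}{\delta}. \tag{19}$$

*If $I_i$ contains $[\alpha_i-2\gamma rv_i,\ \alpha_i+2\gamma rv_i]$ for each $i$, then* (19) *holds for all $k\ge0$.*

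*Proof.* Assume (12). Since $v_i\le1$, the normalization does not increase $L$ or $M$. By (14) and (16), the numbers $x=x_{k,i}$ and $y=y_{k+1,i}$ lie in the normalized interval $I_i$ for the stated values of $k$. From (15) and Lemma 3(i),

$$\|Y_{k+1}\|\le\frac{L}{2\delta}\|X_k\|^2 .$$

Put $g(t)=\varphi_i'((1-t)x)$. By (13),

$$(J_kX_{k+1})_i=\Big(D_i(x,y)-\int_0^1g(t)\,dt\Big)x .$$

For an admissible formula, $\sum_j|w_j|\le2$. Hence $|D_i(x,y)-Q[g]|\le2L|y|$. The function $g$ differs from the linear function $\varphi_i'(0)+(1-t)x\varphi_i''(0)$ by at most $Mx^2/2$, and $Q$ is exact for linear functions. Hence $|Q[g]-\int_0^1g|\le\frac32Mx^2$. Combining these bounds with $\|J_k^{-1}\|\le1/\delta$ gives (19). □

**Remark 3.2.** Suppose that (19) holds for all $k$, with $C>0$, and put

$$k_0=\Big\lceil\Big(1+\frac{2\Lambda}{\delta}\Big)\ln\max\{1,4r\sqrt C\}\Big\rceil .$$

Then (16) gives $\sqrt C\,\|X_{k_0}-\alpha\|\le\frac12$, and (19) gives

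$$\sqrt C\,\|X_{k_0+j}-\alpha\|\le2^{-3^j},\qquad j=0,1,2,\dots \tag{20}$$

Neither $k_0$ nor $C$ involves the quadrature formula or the dimension, and $A$ enters these formulas only through $\delta$, $v$, $\alpha$ and the initial residual. The number $k_0$ can be large when the $\varphi_i$ grow quickly. We do not claim that the methods are faster than Newton's method far from the solution.

Both theorems have counterparts for systems in which all the $\varphi_i$ are concave and nondecreasing, obtained by passing to $-F(-X)$.

## 4. Numerical examples

The first example applies the theorems, and the other two show their limits. All values are exact and can be checked by hand.

**Example 4.1.** Consider $-\Delta u+e^u=f$ in $(0,1)^d$, with zero boundary values and bounded $f$. Central differences on a uniform grid give a system (2) with $\varphi_i(u)=e^u-f_i$.

Let $s_i$ be the first coordinate of the $i$th grid point, and put $v_i=\frac12+2s_i(1-s_i)$. Then $\frac12\le v_i\le1$ and $(Av)_i\ge4$, so (H1) holds with $\delta=4$ on every grid. Each admissible method therefore converges cubically from every starting vector.

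For $X_0=0$ we have $r\le\frac12\sup|1-f|$ and $|\alpha_i|\le r$. Hence $\gamma,\Lambda,L,M$ can be bounded in terms of $\sup|f|$ alone. By (20), the number of iterations needed for a given accuracy is bounded independently of the grid and of the formula.

**Example 4.2.** Let $\psi$ be a smooth convex nondecreasing function with $\psi(u)=u_+$ for $|u|\ge1$. Consider the system

$$\begin{aligned}x_1+\psi(6x_1-3)+\psi\big(p_1(x_1-x_2)-p_2\big)-p_3&=0,\\ x_2+\psi(6x_2-3)+\psi\big(p_1(x_2-x_1)-p_2\big)-p_3&=0,\end{aligned}$$

with the parameters in Table 4.1. Both components are convex, and every Jacobian is a strictly diagonally dominant M-matrix. Newton's method thus converges from every starting point, by the classical theorem quoted in Section 1. The table shows one step of each variant from $X_0=(1,0)^t$.

**Table 4.1.** (One step from $X_0=(1,0)^t$)

| | Algorithm 2.2 | Algorithm 2.3 |
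|---|---|---|
| $(p_1,p_2,p_3)$ | $(63,33,6)$ | $(49,39,7)$ |
| $\alpha$ | $(9/7,\,9/7)^t$ | $(10/7,\,10/7)^t$ |
| $F(X_0)$ | $(28,-6)^t$ | $(7,-7)^t$ |
| Rows of $F'(X_0)$ | $(70,-63),\ (0,1)$ | $(56,-49),\ (0,1)$ |
| $Y_1$ | $(6,6)^t$ | $(7,7)^t$ |
| Rows of $J_0$ | $(35/2,-21/2),\ (0,6)$ | $(7,0),\ (0,7)$ |
| $X_1$ | $(0,1)^t$ | $(0,1)^t$ |

By symmetry $X_2=X_0$, so each method has a cycle of length two.

**Example 4.3.** The formula $Q[g]=g(0)-g(\frac12)+g(1)$ satisfies (3) and $0\le W\le1$, but it is not admissible. Apply it to

$$F(x)=\max\{x-5,\ 6x,\ 9x-3\},$$

which satisfies (H1) and (H2) with $A=1$. From $x_0=-2$ we get $y_1=5$, $J_0=1$ and $x_1=5$. The next step gives $y_2=\frac13$, $J_1=6$ and $x_2=-2$. The cycle is unchanged if the corners of $F$ at $\pm1$ are smoothed in small neighborhoods.

**Remark 4.1.** By Example 4.2, the semilinear form (2) cannot be replaced by the general hypotheses of the global Newton theorem. By Example 4.3, a negative weight can destroy global convergence even for $n=1$. The result for Algorithm 2.3 therefore depends on the particular nodes and weights in (5).

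## 5. Conclusion

For semilinear systems with a nonsingular M-matrix and convex nondecreasing diagonal terms, the two methods analyzed by Noor and Waseem converge from every starting point. So does every variant built on a positive quadrature formula on $[0,1]$ that is exact for linear functions. All of them satisfy the error bound (16), and they converge cubically when the diagonal terms have Lipschitz second derivatives near the solution. We have not determined which formulas with negative weights, other than (5), share this property.
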